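\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof that PCL-Indexability Implies Whittle Indexability\\ for Restless Bandits with Countable State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted restless bandits with countably many states, which include the belief-state models arising from limited observability. Liu and Jia used infinite-dimensional linear programming to show that indexability in the sense of partial conservation laws (PCL) implies Whittle indexability when the candidate indices have finitely many limit points. We give a direct proof from one contraction estimate and the Bellman equation. The estimate shows that the advantage of activating a state under the candidate policy is continuous in the subsidy, and the conservation law gives the sign of its slope. The proof allows countably many limit points. An example shows that the restriction on limit points cannot be deleted for general countable-state arms.
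\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a player repeatedly chooses which of several Markov reward processes, called arms, to activate. If one arm is chosen at a time and the others stay frozen, an index policy is optimal \citep{gittins}. \citet{whittle} introduced the restless multi-armed bandit (RMAB), in which passive arms also move, and proposed to rank each state by the subsidy at which passivity becomes optimal there. This requires indexability: the set of states where passivity is optimal must grow with the subsidy. Indexability can fail, and it is especially hard to check for partially observed arms, whose states are beliefs.

One source of sufficient conditions is the achievable region method. Building on the conservation laws of \citet{bnm}, \citet{nm01,nm02} introduced partial conservation laws (PCL) and proved that a PCL-indexable finite-state arm is Whittle indexable. He later treated threshold policies on countable state spaces \citep{nm06} and on real intervals \citep{nm20,nm26}. \citet{fw} gave a linear programming (LP) proof of Gittins' theorem for countably many states. Motivated by general observation models, \citet[Theorem~12]{lj} proved the PCL theorem for countable-state restless arms with no prescribed order on the states, assuming that the candidate indices have finitely many limit points. Their proof constructs a solution of an infinite-dimensional dual LP. Its feasibility and complementary slackness are checked through a decomposition law, a series expansion of the rewards and eight lemmas.

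The contribution of this paper is a proof of that theorem in about one page (Sec.~\ref{sec:opt}). We fix a state $i$ and follow one real function $d_i(\lambda)$, the advantage of activating $i$ under the candidate policy for subsidy $\lambda$. Away from the closure of the set of indices, $d_i$ is locally affine with nonpositive slope. A contraction estimate shows that it is continuous everywhere. Hence $d_i$ is nonincreasing, and since it vanishes at the index of $i$, the candidate policy satisfies the Bellman equation. We never sum over the chain of policies, so no dual solution, decomposition law or series expansion is needed, and limit points need no separate treatment. The only result on Markov decision processes that we quote is the discounted Bellman equation.

Several ingredients come from earlier work. The marginal quantities and the candidate index are Ni\~no-Mora's. For finitely many states, \citet{ggk} follow the piecewise affine advantage as the subsidy varies. They use the fact that changing the action at a state of zero advantage leaves all advantages unchanged, and they remark that PCL-indexability requires a decreasing advantage. Our Lemma~\ref{lem:limit} combines that fact with continuity under limits of policies, which is the subject of Lemmas~6--8 of \citet{lj}. The verification theorems of \citet{nm20,nm26} also work by determining the sign of the advantage. They assume a Lebesgue--Stieltjes identity, called PCLI3, which must be checked for the model at hand, as \citet{ds} do for Kalman-filter bandits. Its version (PCLI3b) in \citet{nm26} is the integrated analogue of our slope formula \eqref{eq:slope}. Here no such identity is assumed or needed.

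\begin{table}[t]
\centering
\caption{Main Notations}\label{tab:notation}
\begin{tabular}{cl}
\toprule
$\cS$, $p^a_{ij}$, $R_i$ & state space, transition probabilities and active rewards of an arm\\
$\beta$, $\lambda$ & discount factor and subsidy\\
$\sigma_\Omega$ & stationary policy that is passive exactly on $\Omega\subseteq\cS$\\
$D_i^\Omega(r)$ & advantage of activating $i$ under $\sigma_\Omega$ when activation pays $r$\\
$A_i^\Omega$, $W_i^\Omega$ & marginal work $D_i^\Omega(\one)$ and marginal reward $D_i^\Omega(R)$\\
$\lambda_i$ & candidate index of state $i$\\
$\Omega(\lambda)$, $\cP(\lambda)$ & candidate and optimal passive sets at subsidy $\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}

\subsection{Model Formulation}\label{sec:model}

An \emph{arm} consists of a finite or countable state space $\cS$, transition probabilities $p_{ij}^a$ for the passive action $a=0$ and the active action $a=1$, and a bounded vector $R=(R_i)_{i\in\cS}$ of rewards for activation. Rewards are discounted by $\beta\in[0,1)$, and policies may depend on the history. Table~\ref{tab:notation} collects the notation.

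This covers the observation model of \citet{lj}. There a hidden finite Markov chain emits one of finitely many feedback signals when activated, and the state of the arm is the posterior distribution of the hidden state. Each belief has finitely many successors, so the beliefs reachable from a given initial one form a countable set $\cS$. The expected reward is linear in the belief and therefore bounded.

\subsection{Two-Arm Problem and Whittle Index}

Whittle's relaxation splits an RMAB into single-arm problems in which each passive epoch earns a subsidy $\lambda\in\mathbb{R}$. Equivalently, the player chooses in every epoch between the given arm and an auxiliary arm with a single state $0\notin\cS$ and reward $\lambda$. This is the \emph{two-arm problem}. Let $\cP(\lambda)$ be the set of states where the passive action is optimal, ties included.

\begin{definition}[Indexability and Whittle index]
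The arm is \emph{Whittle indexable} if $\cP(\lambda)$ grows from $\emptyset$ to $\cS$ as $\lambda$ runs from $-\infty$ to $+\infty$. The \emph{Whittle index} of $i$ is then $\inf\{\lambda:i\in\cP(\lambda)\}$. An RMAB is indexable if all its arms are.
\end{definition}

Subtracting $\lambda$ from the reward of every epoch does not affect which policies are optimal. We may thus let activation in state $i$ pay $R_i-\lambda$ and passivity pay nothing. More generally, let activation pay $r_i$, where $r$ is bounded. We use the following standard fact \citep[Sec.~6.2]{puterman}. The optimal value is the unique bounded solution of the Bellman equation
\begin{equation}\label{eq:bellman}
v_i=\max_{a\in\{0,1\}}\Bigl\{a r_i+\beta\sum_{j}p_{ij}^a v_j\Bigr\},\qquad i\in\cS,
\end{equation}
the optimal actions are those attaining the maximum, and any policy using only such actions is optimal from every initial state.

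\subsection{Partial Conservation Law}

For $\Omega\subseteq\cS$, let $\sigma_\Omega$ be the policy that is passive on $\Omega$ and active elsewhere. Let $v^\Omega$ be its value when activation pays $r$, and put
\[
Q_i^\Omega(a)=a r_i+\beta\sum_j p_{ij}^a v_j^\Omega,\qquad
D_i^\Omega(r)=Q_i^\Omega(1)-Q_i^\Omega(0).
\]
Conditioning on the first transition gives
\begin{equation}\label{eq:eval}
v_i^\Omega=Q_i^\Omega(a)\quad\text{for $a=\sigma_\Omega(i)$, and for both actions $a$ if $D_i^\Omega(r)=0$.}
\end{equation}
The \emph{marginal work} and \emph{marginal reward} are $A_i^\Omega=D_i^\Omega(\one)$ and $W_i^\Omega=D_i^\Omega(R)$, where $\one$ is the all-ones vector. These symbols have the same meaning as in \citet{lj}. We have $|A_i^\Omega|\le1/(1-\beta)$ and, by linearity in $r$,
\[
D_i^\Omega(R-\lambda\one)=W_i^\Omega-\lambda A_i^\Omega .
\]
Given an initial state and a policy $\pi$ in the two-arm problem, let $x_j^1(\pi)$ be the expected discounted number of activations of state $j\in\cS\cup\{0\}$.

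\begin{definition}[PCL]\label{def:pcl}
Let $\tilde\Omega$ be a family of subsets of $\cS$ containing $\emptyset$ and $\cS$. The arm satisfies the \emph{PCL} with respect to $\tilde\Omega$ if, for each $\Omega\in\tilde\Omega$:
\begin{itemize}
\item[(a)] $A_i^\Omega>0$ for all $i\in\Omega$;
\item[(b)] from every initial state, $\sigma_\Omega$ minimizes
$J^\Omega(\pi):=x_0^1(\pi)+\sum_{j\in\Omega}A_j^\Omega x_j^1(\pi)$.
\end{itemize}
\end{definition}

\begin{definition}[PCL-indexability]\label{def:pcli}
The arm is \emph{PCL-indexable} if it satisfies the PCL with respect to some $\tilde\Omega$ and there are sets $\Omega_i\in\tilde\Omega$ with $i\in\Omega_i$, one for each $i\in\cS$, that have the following property. With
\[
\lambda_i:=W_i^{\Omega_i}/A_i^{\Omega_i},
\]
any two distinct states can be named $i$ and $j$ so that $\Omega_i\subset\Omega_j$, $j\notin\Omega_i$ and $\lambda_i<\lambda_j$.
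\end{definition}

These conditions follow from Definitions~4--6 of \citet{lj}. They write (b) as the inequality $J^\Omega(\pi)\ge b(\{0\}\cup\Omega):=\inf J^\Omega$ with equality for priority policies. The policy $\sigma_\Omega$ ranks $\Omega^c$ above $0$ and $0$ above $\Omega$, so it meets the priority requirement of both their equality clauses. They leave the initial state out of the notation and take it to be arbitrary in their proofs (see also Example~\ref{ex:initial}). We omit their other conservation relations and their requirement that the chain $\{\Omega_i\}$ be unique, which can only weaken the hypothesis.

By Definition~\ref{def:pcli}, the indices are distinct, and $j\in\Omega_i$ exactly when $\lambda_j\le\lambda_i$. Define
\[
\Omega(\lambda)=\{j\in\cS:\lambda_j\le\lambda\},\qquad
d_i(\lambda)=W_i^{\Omega(\lambda)}-\lambda A_i^{\Omega(\lambda)} .
\]
Then
\begin{equation}\label{eq:zero}
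\Omega(\lambda_i)=\Omega_i\qquad\text{and}\qquad d_i(\lambda_i)=0 .
\end{equation}
In the two-arm problem, $\sigma_{\Omega(\lambda)}$ is the priority policy that gives index $\lambda_i$ to each state $i\in\cS$ and index $\lambda$ to the auxiliary state.

\subsection{Optimality of Index Policy}\label{sec:opt}

The first lemma says that advantages converge whenever policies do, and that disagreements at states of zero advantage can be ignored.

\begin{lemma}\label{lem:limit}
Let $r$ be bounded and let $\Omega,\Gamma_1,\Gamma_2,\ldots\subseteq\cS$. Suppose that for each state $j$ and all large $n$ (depending on $j$), at least one of the following holds:
\[
\sigma_{\Gamma_n}(j)=\sigma_\Omega(j),\qquad D_j^{\Omega}(r)=0,\qquad D_j^{\Gamma_n}(r)=0 .
\]
Then $D_i^{\Gamma_n}(r)\to D_i^\Omega(r)$ for every $i\in\cS$.
\end{lemma}

\begin{proof}
The vectors $u^n=v^{\Gamma_n}-v^\Omega$ are uniformly bounded, so $\delta=\sup_j\limsup_n|u_j^n|$ is finite. Fix $j$. For each large $n$, the hypothesis and \eqref{eq:eval} provide one action $a$ for which both $v_j^{\Gamma_n}=Q_j^{\Gamma_n}(a)$ and $v_j^\Omega=Q_j^\Omega(a)$. Subtracting gives
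\[
|u_j^n|\le\beta\max_{a\in\{0,1\}}\sum_k p_{jk}^a|u_k^n| .
\]
By Fatou's lemma for bounded sequences, $\limsup_n|u_j^n|\le\beta\delta$. Thus $\delta\le\beta\delta$, so $\delta=0$. Bounded convergence now gives
$D_i^{\Gamma_n}(r)-D_i^\Omega(r)=\beta\sum_k(p_{ik}^1-p_{ik}^0)u_k^n\to0$.
\end{proof}

\begin{lemma}\label{lem:d}
If the arm is PCL-indexable, then for every $i\in\cS$:
\textup{(i)} $A_i^{\Omega(\lambda)}\ge0$ for all $\lambda\in\mathbb{R}$;
\textup{(ii)} $d_i$ is continuous on $\mathbb{R}$.
\end{lemma}

\begin{proof}
(i) We first show that $A_i^\Omega\ge0$ for $\Omega\in\tilde\Omega$. For $i\in\Omega$ this follows from (a). For $i\notin\Omega$, start at $i$ and let $\pi$ be passive once and then follow $\sigma_\Omega$. Neither $\pi$ nor $\sigma_\Omega$ ever activates a state of $\Omega$, so for both of them $J^\Omega$ equals $1/(1-\beta)$ minus the expected discounted active time. These active times are $Q_i^\Omega(0)$ and $Q_i^\Omega(1)$, computed with $r=\one$. Hence $A_i^\Omega=J^\Omega(\pi)-J^\Omega(\sigma_\Omega)\ge0$ by (b).

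If $\Omega(\lambda)$ is empty, it belongs to $\tilde\Omega$. Otherwise list its elements in a sequence, with repetitions if necessary, and let $k_n$ have the largest index among the first $n$. The sets $\Omega_{k_n}\in\tilde\Omega$ increase to $\Omega(\lambda)$, so Lemma~\ref{lem:limit} gives $A_i^{\Omega(\lambda)}=\lim_n A_i^{\Omega_{k_n}}\ge0$.

(ii) Let $\mu_n\to\lambda$, and take $r=R-\lambda\one$, $\Omega=\Omega(\lambda)$ and $\Gamma_n=\Omega(\mu_n)$. If $\lambda_j\ne\lambda$, the policies $\sigma_{\Gamma_n}$ and $\sigma_\Omega$ agree at $j$ for large $n$. If $\lambda_j=\lambda$, then $D_j^\Omega(r)=d_j(\lambda_j)=0$. So Lemma~\ref{lem:limit} applies, and since marginal work is bounded,
\[
d_i(\mu_n)=D_i^{\Gamma_n}(r)-(\mu_n-\lambda)A_i^{\Gamma_n}\longrightarrow D_i^\Omega(r)=d_i(\lambda).\qedhere
\]
\end{proof}

\begin{assumption}\label{ass}
The set $\{\lambda_i:i\in\cS\}$ has at most countably many limit points.
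\end{assumption}

Assumption~1 of \citet{lj} allows only finitely many limit points, so the following result contains their main theorem.

\begin{theorem}[PCL-indexability implies Whittle indexability]\label{thm:main}
Let the arm be PCL-indexable and let Assumption~\ref{ass} hold. Then, for every $\lambda\in\mathbb{R}$, the priority policy $\sigma_{\Omega(\lambda)}$ is optimal for the two-arm problem from every initial state. In state $i$, only activation is optimal if $\lambda<\lambda_i$, only passivity is optimal if $\lambda>\lambda_i$, and both are optimal if $\lambda=\lambda_i$. In particular, the arm is Whittle indexable and $\lambda_i$ is the Whittle index of $i$.
\end{theorem}

\begin{proof}
Fix $i$, and let $E$ be the closure of $\{\lambda_j:j\in\cS\}$, which is countable by Assumption~\ref{ass}. Near any $\lambda\notin E$ the set $\Omega(\cdot)$ is constant, so $d_i$ is affine there, with slope
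\begin{equation}\label{eq:slope}
d_i'(\lambda)=-A_i^{\Omega(\lambda)}\le0
\end{equation}
by Lemma~\ref{lem:d}(i).

\emph{The function $d_i$ is nonincreasing.} We use Zygmund's classical level-set argument \citep[see][]{saks}. Suppose that $s<t$ and $d_i(s)<d_i(t)$. Choose $y$ strictly between these values and outside the countable set $d_i(E)$. By Lemma~\ref{lem:d}(ii), there is a largest $c\in(s,t)$ with $d_i(c)=y$, and $d_i>y$ on $(c,t]$. Since $c\notin E$, this contradicts the fact that $d_i$ is affine near $c$ with nonpositive slope.

\emph{Its only zero is $\lambda_i$.} By \eqref{eq:zero} and monotonicity, a second zero would make $d_i$ vanish on an open interval with endpoint $\lambda_i$. Choose $\mu_n\to\lambda_i$ in this interval and outside $E$. Then $A_i^{\Omega(\mu_n)}=0$ by \eqref{eq:slope}. At each $j\ne i$ the policies $\sigma_{\Omega(\mu_n)}$ and $\sigma_{\Omega_i}$ agree for large $n$, because $\lambda_j\ne\lambda_i$. Lemma~\ref{lem:limit} with $r=\one$ gives $A_i^{\Omega_i}=0$, contrary to (a).

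We have shown that
\[
\sgn d_i(\lambda)=\sgn(\lambda_i-\lambda)\qquad\text{for all } i\in\cS,\ \lambda\in\mathbb{R}.
\]
Now fix $\lambda$ and take $r=R-\lambda\one$, so that $d_i(\lambda)=Q_i^{\Omega(\lambda)}(1)-Q_i^{\Omega(\lambda)}(0)$. The sign identity says that $\sigma_{\Omega(\lambda)}$ selects a maximizer of $Q_i^{\Omega(\lambda)}(\cdot)$ in every state $i$. By \eqref{eq:eval}, its value solves \eqref{eq:bellman}. The policy is therefore optimal, and the sign of $d_i(\lambda)$ gives the optimal actions as stated. Hence $\cP(\lambda)=\{i:\lambda_i\le\lambda\}$, which grows from $\emptyset$ to $\cS$ and first contains $i$ at $\lambda=\lambda_i$.
\end{proof}

\section{The Role of the Hypotheses}

The two examples in this section are not used in the proof. They show that neither the arbitrary initial state in (b) nor Assumption~\ref{ass} can be deleted from Theorem~\ref{thm:main}. Both are arms in the sense of Sec.~\ref{sec:model}; we do not claim that they arise from an observation model.

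\begin{example}[A single initial state]\label{ex:initial}
Let $\cS=\{1,2,3,4\}$, $R_i=i$ and $\beta=3/4$. States $1$ and $2$ are absorbing. State $3$ moves to $1$ if active and to $2$ if passive. State $4$ moves to $2$ if active and to $3$ if passive. Let $\tilde\Omega$ consist of $\emptyset$ and the sets $\Omega_i=\{1,\ldots,i\}$.

No action leads out of any $\Omega\in\tilde\Omega$, so $A_j^\Omega=1$ and $W_j^\Omega=j$ for $j\in\Omega$. Thus $\lambda_i=i$ and $J^\Omega(\pi)=4-\sum_{j\in\cS\setminus\Omega}x_j^1(\pi)$. From state $4$, the policy $\sigma_\Omega$ maximizes this last sum, the maxima for $\emptyset,\Omega_1,\ldots,\Omega_4$ being $4,4,1,1,0$. So (b) holds from state $4$, from which every state is reachable.

However, with $r=R-\lambda\one$, the optimal values in state $3$ of an active and a passive first step are $2$ and $3$ at $\lambda=1$, and $1$ and $0$ at $\lambda=2$. Hence $3\in\cP(1)\setminus\cP(2)$, and the arm is not indexable.
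\end{example}

\begin{example}[Dense indices]\label{ex:dense}
Let $\beta=1/2$, $c_n=4-2^{-n}$ and $q_n=c_n/c_{n+1}<1$ for $n\ge0$. The states are the finite binary words and an absorbing state $\partial$. From a word $w$ of length $n$, action $a$ leads to the word $wa$ with probability $q_n$, and otherwise to $\partial$. The expected discounted time $L_n$ before absorption does not depend on the policy, and $L_n=1+\frac12q_nL_{n+1}\le2$.

Give $\partial$ the label $\ell_\partial=0$ and the empty word the label $1/2$, and set $\ell_{w0}=\ell_w+2^{-n-2}$ and $\ell_{w1}=\ell_w-2^{-n-2}$. The words are then labeled bijectively by the dyadic rationals in $(0,1)$. Words beginning with $w0$ have labels above $\ell_w$, and words beginning with $w1$ have labels below it. Define bounded rewards by
\[
F_w=\ell_wL_n+c_n,\qquad R_w=F_w-\tfrac12q_nF_{w1},\qquad R_\partial=0,
\]
so that $F_w$ is the value of always activating from $w$.

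Let $\tilde\Omega$ consist of $\emptyset$, $\cS$ and the sets $\Omega_i=\{j:\ell_j\le\ell_i\}$. We have $A^\emptyset=\one$. Every other $\Omega\in\tilde\Omega$ contains $\partial$, so $A_\partial^\Omega=1$ and $A_w^\Omega\ge1-\frac12q_nL_{n+1}>0$. This gives (a). For (b), note that $2-J^\Omega(\pi)$ is the value of $\pi$ when activation pays $r_j=1-A_j^\Omega$ on $\Omega$ and $r_j=1$ elsewhere. For this $r$, the advantage $D_j^\Omega(r)$ is $0$ on $\Omega$ and $A_j^\Omega>0$ elsewhere, so $\sigma_\Omega$ is optimal by \eqref{eq:bellman}.

The policy $\sigma_{\Omega_w}$ is always passive from $w1$ and is active until absorption from $w0$. Therefore
\begin{align*}
A_w^{\Omega_w}&=1-\tfrac12q_nL_{n+1}=L_n-q_nL_{n+1},\\
W_w^{\Omega_w}&=F_w-\tfrac12q_n(F_{w0}+F_{w1})=\ell_w(L_n-q_nL_{n+1}),
\end{align*}
where we used $\ell_{w0}+\ell_{w1}=2\ell_w$ and $c_n=q_nc_{n+1}$. Also $W_\partial^{\Omega_\partial}=0$. The arm is thus PCL-indexable with $\lambda_i=\ell_i$. At subsidy $\lambda=1$ the priority policy is always passive and earns $2$, whereas always activating from $w$ earns $F_w>3$. The priority policy is not optimal.
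\end{example}

\section{Conclusion and Future Work}

For countable-state arms, the passage from PCL-indexability to Whittle indexability rests on two properties of the advantage under the candidate policy. It is continuous in the subsidy, because each state changes action only when its own advantage is zero. Its slope between indices is nonpositive, by the conservation law. The assumption on limit points serves to turn this local information into monotonicity, and Example~\ref{ex:dense} shows that some such assumption is needed for general arms. We have not determined whether it can be removed for belief-state arms, whose passive transitions are deterministic and whose rewards are linear in the state.

\end{document}
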